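\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{The Welch bound and optimal multi-fold packings of lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Welch bound limits how well $m$ lines can be packed in $\R^n$, and it is attained exactly by equiangular tight frames. Saturated measurements lead to a more general problem, in which the balls around the lines may overlap $L$ times. For every fixed $L$ and all large $n$, we prove a Welch bound for these $L$-fold packings when $m\geq128(L+1)n$, and show that equality characterizes equiangular tight frames. A redundancy of order $L$ is necessary, because mutually unbiased bases violate the bound at lower redundancy. For $2n$ lines and every $L\geq2$ we prove a different sharp bound, which is attained exactly by the frames that come from Hadamard matrices. We deduce exact minima for restricted isometry constants of fixed order.
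\end{abstract}

\maketitle

\section{Introduction}

A sensor with a limited range saturates when its input is too large. If a signal is measured by many such sensors, it is natural to arrange them so that no signal of bounded energy can saturate more than a few at once. Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR25} developed a frame theory for saturated measurements and showed that it leads to multi-fold packings in real projective space. They asked for the optimal such packings \cite[Problem 3.4]{AFGJR25}. Later work has concentrated on the stability of recovery \cite{FH25,AFRT25}. Here we solve the packing problem exactly for two infinite families of parameters, for every multiplicity.

Let $X=(x_j)_{j=1}^m$ be unit vectors in $\R^n$ and let $1\leq L<m$. We write $\lambda_L(X)$ for the least $\lambda$ such that every $x$ in the unit ball satisfies $|\langle x,x_j\rangle|>\lambda$ for at most $L$ values of $j$. The open balls of angular radius $\vp$ around the lines spanned by the $x_j$ form an {\em $L$-fold packing} if no line lies in more than $L$ of them. This happens exactly when $\cos\vp\geq\lambda_L(X)$, so the problem is to minimize $\lambda_L(X)$. For $L=1$, the Welch bound \cite{W74} says that
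\begin{equation}\label{E:Welch}
\lambda_1(X)^2\geq\frac{1+\alpha_{m,n}}2,\hspace{1cm}\textrm{where }\ \alpha_{m,n}=\sqrt{\frac{m-n}{n(m-1)}}.
\end{equation}
Equality holds if and only if $X$ is an {\em equiangular tight frame}, that is, $|\langle x_i,x_j\rangle|=\alpha_{m,n}$ for all $i\neq j$ \cite{SH03}.

The proof of \eqref{E:Welch} averages the squares of the inner products. For $L\geq2$ one must instead find $L+1$ vectors whose inner products have a large sum. Signs may cancel in this sum, and an uneven distribution of the inner products may lower it without changing their mean square. Multiple packings of spherical caps have been studied since \cite{BF63}, more recently as list decodable codes \cite{ABP19}, but we are not aware of earlier exact solutions for $m>n$ lines in high dimension with $L\geq2$.

In Section \ref{S:Pack} we state our results. For fixed $L$ and large $n$ we have
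\begin{equation}\label{E:main}
\lambda_L(X)^2\geq\frac{1+L\alpha_{m,n}}{L+1}
\end{equation}
whenever the redundancy $m/n$ is at least $128(L+1)$, with equality exactly for equiangular tight frames. On the other hand, \eqref{E:main} is false for a union of $r$ mutually unbiased bases when $2\leq r\leq(L+1)/2$. (Orthonormal bases of $\R^n$ are {\em mutually unbiased} if vectors from different bases have inner product $\pm n^{-1/2}$.) For $m=2n$ and every $L\geq2$, we prove that pairs of mutually unbiased bases are exactly the optimal packings in all large dimensions in which they exist. We also give a lower bound which holds at every redundancy.

The same theorems identify the frames with the smallest restricted isometry constant of a given order and the smallest error under a given number of erasures. These quantities were evaluated for equiangular tight frames in \cite{BP05,BFMW13}. The optimality results of \cite{HP04,BP05} for three or more erasures are relative to the frames which are already optimal for two. We compare with all frames of unit vectors.

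In Section \ref{S:Lim} we pass from Gram matrices to a nonnegative kernel on $[0,1]^2$, using limits of weighted graphs \cite{LS10,ADW23}. This removes the signs. In Section \ref{S:Ext} we solve the resulting extremal problems. The main tool is a random greedy choice of weights, which converts a weighted form of the Welch bound into a bound for sums of first powers. We combine it with ideas from the Motzkin--Straus theorem \cite{MS65} and from pipage rounding \cite{AS04}. In Section \ref{S:Rig} we pass from approximate to exact structure, in the spirit of the stability method of Simonovits \cite{S68}.

The proofs use compactness and give no explicit bound on how large $n$ must be. As $L$ is fixed, they do not cover the case $L=m-n$, which governs the critical saturation level in \cite{AFGJR25}.

\section{Optimal multi-fold packings}\label{S:Pack}

Throughout the paper we fix $L\geq2$ and put
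$$s=L+1,\hspace{1cm}k=\lfloor s/2\rfloor,\hspace{1cm}l=\lceil s/2\rceil.$$
A {\em signed vector} is $\pm x_j$, regarded together with its index $j$. A {\em signed tuple} consists of signed vectors with distinct indices. For a symmetric matrix $G$, let $\gamma(G)$ be the minimum of $p^TGp$ over all probability vectors $p$. Note that $\gamma$ is nondecreasing in each entry of $G$.

\begin{prop}\label{P:gram}
The number $\lambda_L(X)^2$ is the maximum of $\gamma(G)$ over the Gram matrices $G$ of signed $s$-tuples. If $G$ and $G'$ are symmetric $s\times s$ matrices with unit diagonal and all other entries in $[-\eta,\eta]$, and $\eta$ is small in terms of $s$, then
\begin{equation}\label{E:diff}
\gamma(G)-\gamma(G')=\frac2{s^2}\sum_{i<j}(1+O(\eta))(G_{ij}-G'_{ij}).
\end{equation}
\end{prop}
\begin{proof}
By definition, $\lambda_L(X)$ is the maximum over signed $s$-tuples $(y_i)$ of $\max_{\|x\|\leq1}\min_i\langle x,y_i\rangle$. By the minimax theorem, the latter is $\min_p\|\sum p_iy_i\|$. For $G$ near the identity, the minimizer is $p=G^{-1}\one/(\one^TG^{-1}\one)$ and $\gamma(G)=1/(\one^TG^{-1}\one)$. The derivative with respect to $G_{ij}=G_{ji}$ is $2p_ip_j=2s^{-2}(1+O(\eta))$, which gives \eqref{E:diff}.
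\end{proof}

The next two theorems are our main results. They are proven in Section \ref{S:Rig}.

\begin{thm}\label{T:ETF}
There exists $n_0=n_0(L)$ such that if $n\geq n_0$, $m\geq128(L+1)n$, and $X$ consists of $m$ unit vectors in $\R^n$, then
$$\lambda_L(X)^2\geq\frac{1+L\alpha_{m,n}}{L+1}.$$
Equality holds if and only if $X$ is an equiangular tight frame.
\end{thm}

\begin{thm}\label{T:Had}
There exists $n_0=n_0(L)$ such that if $n\geq n_0$ and $X$ consists of $2n$ unit vectors in $\R^n$, then
$$\lambda_L(X)^2\geq\frac{1-kl/n}{s-2kl/\sqrt n}.$$
Equality holds if and only if $X$ is the union of two mutually unbiased bases. For odd $L$ the right side equals $\frac1{L+1}+\frac1{2\sqrt n}$.
\end{thm}

Both bounds are attained in infinitely many dimensions. Two mutually unbiased bases exist exactly when there is a Hadamard matrix of order $n$. A Steiner system with blocks of size $b$ and $R$ blocks through each point, together with a Hadamard matrix of order $R+1$, gives a real equiangular tight frame of redundancy greater than $b$ \cite{FMT12}. For odd $b\geq3$, Wilson's theorem \cite{W75} provides such a system for every large $R=2^j-1$ divisible by $b$.

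The following bound holds at every redundancy. It is proven in Section \ref{S:Ext}.

\begin{thm}\label{T:all}
For each $\vp>0$ there exists $n_0=n_0(L,\vp)$ such that if $m\geq n\geq n_0$ and $X$ consists of $m$ unit vectors in $\R^n$, then
$$\lambda_L(X)^2\geq\frac1{L+1}+\frac L{L+1}\cdot\frac{1-n/m-\vp}{\sqrt n}.$$
\end{thm}

The corresponding upper bounds are elementary.

\begin{prop}\label{P:upper}
For all large $n$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $X$ is an equiangular tight frame then $\lambda_L(X)^2\leq(1+L\alpha_{m,n})/s$.
\item If $X$ is a union of $r$ mutually unbiased bases then $\lambda_L(X)^2\leq1/s+(1-1/r)/\sqrt n$.
\item If $r=2$ in \textup{(b)} then $\lambda_L(X)^2\leq(1-kl/n)/(s-2kl/\sqrt n)$.
\end{enumerate}
\end{prop}
\begin{proof}
For (a) and (b), take $p$ uniform in Proposition \ref{P:gram}. For (c), consider a signed tuple with $a$ vectors from one basis and $s-a$ from the other. Replace all inner products between the two groups by $n^{-1/2}$. This does not decrease $\gamma$, and the new matrix satisfies
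\begin{equation}\label{E:model}
\gamma(G)=\frac1{\one^TG^{-1}\one}=\frac{1-a(s-a)/n}{s-2a(s-a)/\sqrt n}.
\end{equation}
For large $n$ this increases with $a(s-a)$, which is at most $kl$.
\end{proof}

If $n$ is a power of $4$ then $\R^n$ has $n/2+1$ mutually unbiased bases \cite{CS73}. When $2\leq r\leq s/2$ we have $1-1/r<(1-1/s)\sqrt{1-1/r}$, so the bound in (b) is smaller than the right side of \eqref{E:main}. Thus the redundancy required in Theorem \ref{T:ETF} has the correct order. Theorem \ref{T:all} also shows that for each fixed $r\geq2$, a union of $r$ mutually unbiased bases minimizes $\lambda_L^2-1/s$ up to a factor $1+1/L+o(1)$.

We now record the consequences for three related problems. Taking maxima over signed $s$-tuples $(y_i)$ with Gram matrix $G$, let
$$c_s(X)=\max\|y_1+\dots+y_s\|,\hspace{.7cm}\beta_s(X)=\max\|G\|,\hspace{.7cm}\delta_s(X)=\max\|G-I\|.$$
Ambrus and Gonz\'alez Merino \cite{AG21} studied the minimum of $c_s$. For a tight frame, $(n/m)\beta_s$ is the worst reconstruction error caused by $s$ erasures \cite{HP04}. The number $\delta_s$ is the restricted isometry constant of order $s$.

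\begin{cor}
Let $\phi(X)$ be any one of $c_s(X)^2/s$, $\beta_s(X)$, and $1+\delta_s(X)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under the hypotheses of Theorem \ref{T:ETF}, $\phi(X)\geq1+(s-1)\alpha_{m,n}$, with equality if and only if $X$ is an equiangular tight frame.
\item Under the hypotheses of Theorem \ref{T:Had} with $s$ even, $\phi(X)\geq1+s/(2\sqrt n)$, with equality if and only if $X$ is the union of two mutually unbiased bases.
\end{enumerate}
\end{cor}
\begin{proof}
We have $s\lambda_L^2\leq c_s^2/s\leq\beta_s\leq1+\delta_s$. For an equiangular tight frame, $\delta_s\leq(s-1)\alpha_{m,n}$ by Gershgorin's theorem. For two mutually unbiased bases, $\delta_s\leq\max_a\sqrt{a(s-a)/n}\leq s/(2\sqrt n)$. Now apply the two theorems.
\end{proof}

Our results leave the following question open.

\begin{prob}
Let $3\leq r\leq(L+1)/2$. Is a union of $r$ mutually unbiased bases an optimal $L$-fold packing when $n$ is large? What is the least redundancy beyond which \eqref{E:main} holds?
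\end{prob}

\section{Limits of Gram matrices}\label{S:Lim}

We will prove all three theorems by considering a sequence of counterexamples. In this section we fix a sequence of collections $X$ of $m\geq n$ unit vectors in $\R^n$ such that
\begin{equation}\label{E:seq}
n\to\infty,\hspace{1cm}\frac nm\to\kappa,\hspace{1cm}\lambda_L(X)^2\leq\frac1s+\frac{2\Lambda+o(1)}{s^2\sqrt n}
\end{equation}
for some constants $\kappa$ and $\Lambda$. We omit the index of the sequence and pass to subsequences freely. Let $e_{ij}=\sqrt n\langle x_i,x_j\rangle$ for $i\neq j$, and let $e_{ii}=0$.

\begin{prop}\label{P:bounded}
The numbers $e_{ij}$ are uniformly bounded, and uniformly over all signed $s$-tuples,
\begin{equation}\label{E:lin}
\sqrt n\sum_{i<j}\langle y_i,y_j\rangle\leq\Lambda+o(1).
\end{equation}
\end{prop}
\begin{proof}
Fix $0<\eta<1$. For large $n$, no signed $s$-tuple has all its inner products at least $\eta^2/2$, as this would give $\gamma\geq1/s+(1-1/s)\eta^2/2$. Fix $j$ and consider the signed vectors $y$ with $\langle y,x_j\rangle>\eta$. If $N$ of them have pairwise inner products less than $\eta^2/2$, then the squared norm of their sum lies between $N^2\eta^2$ and $N+N^2\eta^2/2$. Thus $N\leq2/\eta^2$. By Ramsey's theorem, the number of such $y$ is bounded in terms of $s$ and $\eta$.

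Let $\mu=\max_{i\neq j}|\langle x_i,x_j\rangle|$ and choose a signed pair with $\langle y_1,y_2\rangle=\mu$. By the previous paragraph, it extends to a signed $s$-tuple whose other inner products lie in $[-\eta,\eta]$. For this tuple,
$$\gamma\geq\Big(s-2+\frac2{1+\mu}\Big)^{-1}-\eta.$$
As $\eta$ is arbitrary, \eqref{E:seq} gives $\mu=o(1)$. By averaging, we may choose the signs of $y_3,\dots,y_s$ so that $\sum_{i<j}\langle y_i,y_j\rangle\geq\mu$. Then \eqref{E:diff} with $G'=I$ gives $\gamma\geq1/s+2\mu/s^2-O(\mu^2)$, and hence $\mu=O(n^{-1/2})$. Another application of \eqref{E:diff} gives \eqref{E:lin}.
\end{proof}

The {\em cut norm} of a kernel $K$ on $[0,1]^2$ is $\|K\|_\square=\sup_{S,T}|\int_{S\times T}K|$. For uniformly bounded kernels, convergence in cut norm implies weak convergence in $L_2([0,1]^2)$ and convergence in operator norm on $L_2[0,1]$. The {\em counting lemma} states that for uniformly bounded kernels $K_{ij},K'_{ij}$ and functions $g_i$ in a fixed number of variables, the integral of $\prod_{i<j}K_{ij}(v_i,v_j)\prod_ig_i(v_i)$ changes by $O(\max\|K_{ij}-K'_{ij}\|_\square)$ when $K$ is replaced by $K'$. See \cite[Chapters 8 and 10]{L12} for these facts.

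We use the compactness theorem for weighted graphs \cite[Theorem 1.3]{ADW23}, which builds on \cite{LS10}. Applied to our uniformly bounded symmetric matrices, it says the following. Along a subsequence, there are maps $\pi:[0,1]\to\{1,\dots,m\}$ whose fibers have measure $1/m$, and a symmetric measurable family $W(u,v)$ of probability measures on a fixed compact interval, such that for every continuous $\varphi$,
\begin{equation}\label{E:limit}
\varphi(e_{\pi(u)\pi(v)})\longrightarrow\int\varphi\,dW(u,v)\hspace{1cm}\textrm{in cut norm.}
\end{equation}
Let $\sigma(u,v)$ be the standard deviation of $W(u,v)$. Let $v_1,v_2,\dots$ be independent uniform points of $[0,1]$. We write $\sigma_{ij}=\sigma(v_i,v_j)$ for $i\neq j$, and $\sigma_{ii}=0$.

\begin{prop}\label{P:kernel}
The following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every bounded measurable $f\geq0$,
\begin{equation}\label{E:W}
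\iint\sigma(u,v)^2f(u)f(v)\,du\,dv\geq\Big(\int f\Big)^2-\kappa\int f^2.
\end{equation}
\item Almost surely, for all $i_1,\dots,i_s$, with repetitions allowed,
\begin{equation}\label{E:P}
\sum_{a<b}\sigma_{i_ai_b}\leq\Lambda.
\end{equation}
\item Almost surely, if $\sum_{i<j\leq s}\sigma_{ij}=\Lambda$ then $W(v_i,v_j)$ is uniform on $\{\pm\sigma_{ij}\}$ for all $i<j\leq s$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix a symmetric step function $R$ on $[0,1]^2$ and consider the self-adjoint operator with kernel
$$\sqrt{f(u)f(v)}\,\big(\sqrt n\langle x_{\pi(u)},x_{\pi(v)}\rangle-R(u,v)\big).$$
It has rank at most $n+O(1)$ and trace $\sqrt n\int f+O(1)$. Hence the integral of its squared kernel is at least $(\int f)^2-o(1)$. By the Cauchy--Schwarz inequality, the set where $\pi(u)=\pi(v)$ contributes at most $(n+O(\sqrt n))m^{-1}\int f^2$. By \eqref{E:limit}, the remaining contribution tends to
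$$\iint\big(\sigma^2+(\overline W-R)^2\big)f(u)f(v)\,du\,dv,$$
where $\overline W(u,v)$ is the mean of $W(u,v)$. Letting $R$ tend to $\overline W$ in $L_2$ proves (a).

By the counting lemma, the array $(e_{\pi(v_i)\pi(v_j)})_{i<j\leq s}$ converges in distribution to an array whose entries, given the $v_i$, are independent with laws $W(v_i,v_j)$. The indices $\pi(v_i)$ are distinct with probability tending to one. Thus, by \eqref{E:lin}, almost surely we have $\sum_{i<j}\vp_i\vp_j\xi_{ij}\leq\Lambda$ for all signs $\vp_i$ and all $\xi_{ij}$ in the support of $W(v_i,v_j)$. Write the endpoints of this support as $c_{ij}\pm w_{ij}$ with $w_{ij}\geq0$. Choosing the appropriate endpoints gives
$$\sum_{i<j}w_{ij}+\sum_{i<j}\vp_i\vp_jc_{ij}\leq\Lambda\hspace{1cm}\textrm{for all signs }\vp_i.$$
The second sum has mean zero over the signs. Also $\sigma_{ij}\leq w_{ij}$, with equality only for the uniform measure on the endpoints. This proves \eqref{E:P} for distinct indices. In the case of equality, $w_{ij}=\sigma_{ij}$ and the second sum vanishes identically. Then all $c_{ij}$ are zero, which proves (c).

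Finally, let $i_1,\dots,i_s$ be arbitrary. Average the inequality for distinct indices over $s$ independent points, the $a$-th being uniform in an interval of length $\delta$ around $v_{i_a}$. Discard the nonnegative terms with $i_a=i_b$ and let $\delta\to0$. The Lebesgue differentiation theorem gives \eqref{E:P}.
\end{proof}

\section{Extremal kernels}\label{S:Ext}

In this section $\sigma\geq0$ is any bounded symmetric kernel which satisfies \eqref{E:W} and \eqref{E:P}. The first inequality concerns $\sigma^2$ and the second concerns $\sigma$. The following construction connects them.

Let $\omega\geq0$ be a bounded symmetric kernel. Starting with the constant function $h_1=1$ on $[0,1]$, we recursively define
$$f_j=(h_j)_+,\hspace{1cm}z_j=f_j(v_j),\hspace{1cm}h_{j+1}=h_j-z_j\big(1-\omega(v_j,\cdot)\big),$$
where $t_+=\max(t,0)$. Let $\E_j$ denote expectation conditional on $v_1,\dots,v_{j-1}$, and put
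$$M_j=\E_jz_j=\int f_j,\hspace{.7cm}F_j=\E_jz_j^2=\int f_j^2,\hspace{.7cm}Z_J=\sum_{j\leq J}z_j,\hspace{.7cm}Y_J=\sum_{j\leq J}z_j^2.$$

\begin{prop}\label{P:greedy}
For all $j,J\geq1$ we have
\begin{align}
\sum_{\substack{i,i'\leq J\\ i\neq i'}}z_iz_{i'}\,\omega(v_i,v_{i'})&=Z_J^2-2Z_J+Y_J,\label{E:id}\\
\E_jF_{j+1}&\geq F_j-M_j^2+\iint\omega(u,v)^2f_j(u)f_j(v)\,du\,dv.\label{E:step}
\end{align}
\end{prop}
\begin{proof}
We have $z_j^2=z_jh_j(v_j)=z_j-\sum_{i<j}z_iz_j(1-\omega(v_i,v_j))$. Summing over $j$ gives \eqref{E:id}.

For \eqref{E:step}, we first show that if $x,y\geq0$ and $b\leq1$ then
\begin{equation}\label{E:pair}
(y-xb)_+^2+(x-yb)_+^2-x^2-y^2+2xy(2b-b^2)\geq0.
\end{equation}
We may assume that $x\geq y$, so that $x-yb\geq0$. If $xb\leq y$ then the left side is $(x-y)^2b^2$. If $xb>y$ then it is $y(1-b)(2xb-y(1+b))$, which is also nonnegative.

Let $\Omega=\{h_j>0\}$ and $b=1-\omega(u,v)$. If $v_j\notin\Omega$ then $F_{j+1}=F_j$. Therefore
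$$\E_jF_{j+1}-F_j\geq\iint_{\Omega\times\Omega}\Big(\big(f_j(u)-f_j(v)b\big)_+^2-f_j(u)^2\Big)\,du\,dv.$$
Symmetrize in $u$ and $v$ and apply \eqref{E:pair}. As $2b-b^2=1-\omega^2$, we obtain \eqref{E:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:all}]
If the theorem fails, there is a sequence satisfying \eqref{E:seq} with $\Lambda=\binom s2(1-\kappa-\vp)$. Take $\omega=\sigma$. By \eqref{E:W} and \eqref{E:step} we have $\E_jF_{j+1}\geq(1-\kappa)F_j$, and so $\E Y_J\geq\sum_{j=0}^{J-1}(1-\kappa)^j$. Average \eqref{E:P} over $s$ independent indices, each equal to $j\leq J$ with probability $z_j/Z_J$. By \eqref{E:id}, almost surely,
$$\Lambda\geq\binom s2\Big(1-\frac2{Z_J}+\frac{Y_J}{Z_J^2}\Big)\geq\binom s2\Big(1-\frac1{Y_J}\Big).$$
We have $Y_J\geq\E Y_J$ with positive probability. Letting $J\to\infty$ gives $\Lambda\geq\binom s2(1-\kappa)$, a contradiction.
\end{proof}

For Theorem \ref{T:ETF} we need $\sqrt{1-\kappa}$ in place of $1-\kappa$. The loss above comes from choosing an index more than once. We avoid it by spreading the weights over more points.

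\begin{prop}\label{P:const}
If $\kappa\leq1/(128s)$ and $\Lambda=\binom s2\sqrt{1-\kappa}$, then $\sigma=\sqrt{1-\kappa}$ almost everywhere.
\end{prop}
\begin{proof}
Let $\tau=\sigma/\sqrt{1-\kappa}$. We claim that almost surely, every finite sequence of weights $z_i\geq0$ with sum $Z>0$ satisfies
\begin{equation}\label{E:round}
\sum_{i\neq j}z_iz_j\tau_{ij}\leq Z^2-\sum_{z_i\leq Z/(2s)}z_i^2.
\end{equation}
Divide each weight greater than $Z/(2s)$ among several copies of its index, with $\tau=0$ between copies, so that all weights are at most $Z/(2s)$. The left side is unchanged. By \eqref{E:P}, the sum of $1-\tau_{ij}$ over the pairs in any $s$ members of the new list is nonnegative. By averaging, the same holds for any larger number of members. After rescaling the weights, it suffices to show that
$$Q(y)=\sum_{i<j}y_iy_j(1-\tau_{ij})\geq0\hspace{1cm}\textrm{whenever }0\leq y_i\leq1\textrm{ and }\sum y_i=2s.$$
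Choose a minimizer with as few fractional coordinates as possible. If $y_i$ and $y_j$ are fractional and $\tau_{ij}\leq1$, then $Q$ is concave as we move mass between them, and we could make one of them an integer. Hence $\tau_{ij}>1$ for all fractional pairs, and there are fewer than $s$ fractional coordinates. At least $s$ coordinates therefore equal $1$. Select each member independently with probability $y_i$. The selected set always has at least $s$ members, and $Q(y)$ is the expected sum of $1-\tau_{ij}$ over its pairs. This proves \eqref{E:round}.

We now let $N=64s$ and $q=1-1/N$, and we use Proposition \ref{P:greedy} with $\omega=q\tau$. By \eqref{E:id} and \eqref{E:round},
$$Y_J+q\sum_{\substack{j\leq J\\ z_j\leq Z_J/(2s)}}z_j^2\leq2Z_J-\frac{Z_J^2}N\leq N.$$
If $Z_J<N/4$, this gives $Y_J\leq N/2$. If $Z_J\geq N/4$, the sum includes every $j\leq J$ with $z_j\leq8$. Combining the two cases and letting $J\to\infty$, we see that $Y=\sum_jz_j^2$ almost surely satisfies
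\begin{equation}\label{E:Y}
Y\leq N\hspace{1cm}\textrm{and}\hspace{1cm}(1+q)Y\leq N+q\sum_{z_j>8}z_j^2.
\end{equation}

Let $D_j=F_j-M_j^2=\E_j(z_j-M_j)^2$ and $D=\sum_j\E D_j\leq N$. By \eqref{E:W}, the double integral in \eqref{E:step} is at least $q^2(M_j^2-\frac\kappa{1-\kappa}D_j)$. As $\frac\kappa{1-\kappa}\leq\frac1{2N-1}\leq\frac14(q^{-2}-1)$, we obtain
\begin{equation}\label{E:rec}
\E_jF_{j+1}\geq q^2F_j+\tfrac34(1-q^2)D_j.
\end{equation}
Take expectations, sum over $j$, and multiply by $N=1/(1-q)$. Since $F_1=1$, the result is
\begin{equation}\label{E:low}
(1+q)\E Y\geq N+\tfrac34(1+q)D.
\end{equation}
Iterating \eqref{E:rec} also gives $F_j/(1-q^2)\leq\E_j\sum_{i\geq j}z_i^2\leq N$. Thus $M_j^2\leq F_j\leq2$, and so $z_j^2\leq\frac32(z_j-M_j)^2$ whenever $z_j>8$. By \eqref{E:Y},
$$(1+q)\E Y\leq N+\tfrac32qD.$$
As $q<1$, comparison with \eqref{E:low} shows that $D=0$.

In particular, $f_2=q\tau(v_1,\cdot)$ is almost surely a constant function. By symmetry, $\tau$ is constant almost everywhere. The constant is at least $1$ by \eqref{E:W} with $f=1$, and at most $1$ by \eqref{E:P}.
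\end{proof}

At redundancy two the extremal kernel is bipartite.

\begin{prop}\label{P:bip}
If $\kappa=1/2$ and $\Lambda=kl$, then there is a set $U\subseteq[0,1]$ of measure $1/2$ such that $\sigma$ is almost everywhere the indicator of $(U\times U^c)\cup(U^c\times U)$.
\end{prop}
\begin{proof}
Taking $k$ copies of one index and $l$ copies of another in \eqref{E:P} gives $\sigma\leq1$.

Let $p$ be either Lebesgue measure, or a probability measure on $\{1,\dots,J\}$ with the kernel $\sigma_{ij}$. Suppose that $\int\sigma(u,v)^2dp(v)$ equals a constant $g\geq1/2$ for $p$-almost every $u$. We claim that $g=1/2$ and that $\sigma\in\{0,1\}$ almost everywhere for $p\times p$.

Let $a=\iint\sigma\,dp\,dp$. Then $a\geq g$, and $\iint\sigma^3dp\,dp\geq g^2/a$ by the Cauchy--Schwarz inequality. The probability measure $g^{-1}\sigma^2dp\,dp$ has both marginals equal to $p$. Draw $k$ independent pairs from it, and if $s$ is odd draw one more independent point from $p$. These $s$ points form $2k(l-1)$ other pairs, each with law $p\times p$. Taking expectations in \eqref{E:P} and dividing by $k$, we get
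$$l\geq\frac ga+2(l-1)a=\Big(\frac ga+2a\Big)+2(l-2)a\geq2\sqrt{2g}+l-2\geq l.$$
Here we used that $l\geq2$. Equality forces $a=g=1/2$, which proves the claim.

A probability vector maximizing $\sum_{i,j\leq J}p_ip_j\sigma_{ij}^2$ has $\sum_jp_j\sigma_{ij}^2$ constant on its support. By the claim, this maximum is almost surely at most $1/2$ for every $J$. Taking $p$ uniform and letting $J\to\infty$ gives $\iint\sigma^2\leq1/2$. Thus \eqref{E:W} is an equality at $f=1$, and its first variation gives $\int\sigma(u,v)^2dv=1/2$ for almost every $u$. By the claim, $\sigma$ takes only the values $0$ and $1$.

Almost surely we do not have $\sigma_{12}=\sigma_{13}=\sigma_{23}=1$, as this would give a maximum of at least $2/3$. Therefore, for almost every $(u,v)$ with $\sigma(u,v)=1$, the sets $U=\{\sigma(u,\cdot)=1\}$ and $U'=\{\sigma(v,\cdot)=1\}$ are essentially disjoint, and $\sigma$ vanishes almost everywhere on $U\times U$ and $U'\times U'$. Both sets have measure $1/2$. As $\iint\sigma^2=1/2$, the proposition follows.
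\end{proof}

\section{Rigidity of optimal packings}\label{S:Rig}

We now prove Theorems \ref{T:ETF} and \ref{T:Had} together, referring to them as cases E and H. We set
$$\begin{array}{llll}
r=1,&\alpha=\alpha_{m,n},&T=\binom s2&\textrm{in case E},\\[2pt]
r=2,&\alpha=n^{-1/2},&T=kl&\textrm{in case H}.
\end{array}$$
Suppose that there are counterexamples with $n\to\infty$. By Proposition \ref{P:upper}, each of them has $\lambda_L(X)^2$ at most the stated bound. Along a subsequence, \eqref{E:seq} then holds with $\kappa$ and $\Lambda$ as in Proposition \ref{P:const} or Proposition \ref{P:bip}. We will show that for large $n$, the collection $X$ has the stated structure and attains the bound.

From now on we normalize the matrix $e$ by $e_{ij}=\langle x_i,x_j\rangle/\alpha$ for $i\neq j$, and we write $e(y,y')=\langle y,y'\rangle/\alpha$ for a signed pair. We partition the indices into classes $V_a$, $1\leq a\leq r$. In case E let $t_{ij}=1$ for all $i\neq j$. In case H let $t_{ij}=1$ when $i$ and $j$ lie in different classes. All other $t_{ij}$ are $0$. We claim that the partition can be chosen so that
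\begin{equation}\label{E:close}
|V_a|=(1/r+o(1))m,\hspace{.7cm}\sum_{i,j}(|e_{ij}|-t_{ij})^2=o(m^2),\hspace{.7cm}\|e\|=o(m).
\end{equation}
Indeed, Proposition \ref{P:kernel}(c) shows that $W$ is almost everywhere uniform on $\{\pm\sigma\}$. In case H we apply it to tuples with $l\geq2$ points in one of $U,U^c$ and $k$ in the other. By \eqref{E:limit}, the kernel $e_{\pi(u)\pi(v)}$ tends to $0$ in cut norm, and hence in operator norm. Applying \eqref{E:limit} to $|\xi|$ and $\xi^2$ shows that its absolute value tends in $L_2$ to $1$ in case E, and to $\sigma$ in case H. In case H, put $j$ in $V_1$ if $|e_{j\pi(\cdot)}|$ is closer in $L_2$ to the indicator of $U^c$ than to that of $U$. Then $\pi^{-1}(V_1)$ differs from $U$ by a set of measure $o(1)$, and \eqref{E:close} follows.

By \eqref{E:close}, on the signed pairs with $t=1$, the indicator that $e$ has a given sign tends to $1/2$ in cut norm. Also, for fixed $\delta>0$, only $o(m^2)$ pairs have $||e|-t|>\delta$. We will use the counting lemma with these two facts.

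By \eqref{E:lin}, every signed $s$-tuple $Q$ satisfies
\begin{equation}\label{E:rough}
\sum_Qe\leq T+o(1),
\end{equation}
where $\sum_Q$ denotes a sum over the unordered pairs in $Q$. In case H we call $Q$ {\em balanced} if it has $k$ members in one class and $l$ in the other. In case E every $Q$ is balanced. For balanced $Q$, the bound in the theorem equals $\gamma(I+\alpha t|_Q)$; see \eqref{E:model}. Thus \eqref{E:diff} gives the finer estimate
\begin{equation}\label{E:fine}
d(Q):=\sum_Q(e-t)\leq o(1)\sum_Q|e-t|\hspace{1cm}\textrm{for all balanced }Q.
\end{equation}

We fix a small $\theta>0$. The constants in $O(\cdot)$ below depend only on $s$ and the bound for $|e_{ij}|$, and $n$ is taken large in terms of $\theta$. An index $i$ is {\em good} if it can be placed in a class so that $||e_{ij}|-t_{ij}|>\theta$ for at most $\theta m$ values of $j$. Otherwise it is {\em bad}.

\begin{prop}\label{P:bad}
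There exists $\eta>0$ such that for all large $n$, every bad index $i$ satisfies $\sum_je_{ij}^2\leq(1/r-\eta)m$.
\end{prop}
\begin{proof}
Otherwise there is a sequence of bad indices $i$ with $\sum_je_{ij}^2\geq(1/r-o(1))m$. We may assume that for each $a$, the distribution of $|e_{ij}|$ over $j\in V_a$ converges. Let $u_a$ be the largest point in the support of the limit. For each $\delta>0$, a positive proportion of the signed vectors $y$ of class $a$ satisfy $e(x_i,y)\geq u_a-\delta$. By the counting lemma, we can choose $s-1$ such vectors, with any prescribed classes, so that $|e-t|\leq\delta$ on all pairs among them. We add $x_i$, apply \eqref{E:rough}, and let $\delta\to0$.

In case E this gives $u_1\leq1$. In case H, choosing $k$ vectors from the first class and $l-1$ from the second gives $ku_1+(l-1)u_2\leq k$. As $l-1\geq k/2$, we have $u_1+u_2/2\leq1$, and likewise $u_2+u_1/2\leq1$. Hence $u_1^2+u_2^2\leq1$, with equality only at $(1,0)$ and $(0,1)$.

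In both cases $\sum_je_{ij}^2\leq(\sum_au_a^2+o(1))m/r$. Thus $\sum_au_a^2=1$, and each limit distribution is the point mass at $u_a$. It follows that $i$ is eventually good, a contradiction.
\end{proof}

By \eqref{E:close}, all but $o(m)$ indices are good in their present class. We move each remaining good index to a class in which it is good. Then \eqref{E:close} and \eqref{E:fine} still hold, and each good $i$ has $||e_{ij}|-t_{ij}|>\theta$ for at most $2\theta m$ values of $j$.

Let $S=\sum_jx_jx_j^T$ be the frame operator and let $\rho=m/n$. The slack in the Welch bound is
\begin{equation}\label{E:slack}
\Delta:=\alpha^{-2}\|S-\rho I\|_F^2=\sum_{i,j}e_{ij}^2-\Sigma,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm, $\Sigma=m(m-1)$ in case E, and $\Sigma=m^2/2$ in case H. We call distinct indices $i,i'$ {\em correlated} if $|\sum_je_{ij}e_{i'j}|>\theta m$.

\begin{prop}\label{P:corr}
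Each index is correlated with $o(m)$ others, and the total number of correlated pairs is at most $o(1)\Delta$.
\end{prop}
\begin{proof}
For each $i$ we have $\sum_{i'}(\sum_je_{ij}e_{i'j})^2\leq\|e\|^2\sum_je_{ij}^2=o(m^3)$, which gives the first statement. Let $\Gamma=I+\alpha e$ be the Gram matrix of $X$. The sums $\sum_je_{ij}e_{i'j}$ are the entries of
$$\alpha^{-2}(\Gamma-I)^2=\alpha^{-2}(\Gamma^2-\rho\Gamma)+\alpha^{-2}\big((\rho-2)\Gamma+I\big).$$
The off-diagonal entries of the last term are $O(m/\sqrt n)$. The matrices $\Gamma$ and $S$ have the same nonzero eigenvalues, and $\|\Gamma\|=o(\alpha m)$ by \eqref{E:close}. Hence
$$\|\alpha^{-2}(\Gamma^2-\rho\Gamma)\|_F^2\leq\alpha^{-2}\|\Gamma\|^2\Delta=o(m^2)\Delta.$$
Each correlated pair contributes at least $(\theta m/2)^2$ to the left side.
\end{proof}

A pair of distinct good indices is {\em regular} if it is not correlated and $|e|\geq t-\theta$. We use the same terms for signed vectors.

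\begin{prop}\label{P:count}
Fix an uncorrelated signed pair with good indices. Suppose that we add $N\leq4s$ signed vectors with prescribed classes, so that every new pair is regular and $e$ has a prescribed sign on each new pair with $t=1$. If there are $\nu$ new pairs with $t=1$, then the number of ways to do this is
$$(1+O(\theta))\,2^{-\nu}(2m/r)^N.$$
The same holds if we also require $|e|\leq t+\theta$ on the new pairs. Furthermore, $||e|-t|=O(\theta)$ on all regular pairs.
\end{prop}
\begin{proof}
Only $O(\theta)m^N$ choices contain a bad or repeated index, a correlated pair, or a new pair with $||e|-t|>\theta$. We may therefore consider only the sign conditions. Let $i,i'$ be the fixed indices and consider a new vector of class $a$. One sign condition with a fixed vector holds for a proportion $1/2+O(\theta)$ of the choices. If there are two such conditions, then $t_{ij}=t_{i'j}=1$ for $j\in V_a\setminus\{i,i'\}$ and $t_{ij}=t_{i'j}=0$ for $j\notin V_a$. Thus
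$$\sum_{j\in V_a}\mathrm{sign}(e_{ij})\,\mathrm{sign}(e_{i'j})=\sum_je_{ij}e_{i'j}+O(\theta m)=O(\theta m),$$
and both conditions hold for a proportion $1/4+O(\theta)$. By the counting lemma, each sign condition between two new vectors contributes a further factor $1/2$, with total error $o(m^N)$.

For the last statement, sign a regular pair so that $e\geq0$ and extend it to a balanced tuple with $|e-t|\leq\theta$ on all new pairs. Then \eqref{E:rough} gives $|e|\leq t+O(\theta)$ for the given pair.
\end{proof}

The next proposition shows that deviations on regular pairs can only lower the sum in \eqref{E:slack}. Sums over pairs are unordered.

\begin{prop}\label{P:reg}
Let $A=\sum_{\mathrm{regular}}||e|-t|$. If $\theta$ is small enough, there is a constant $c>0$ such that for all large $n$,
$$\sum_{\mathrm{regular}}(e_{ij}^2-t_{ij})\leq-cA.$$
\end{prop}
\begin{proof}
A {\em clique} is a set of signed vectors in which every pair is regular and $e>0$ on each pair with $t=1$. On such pairs we have $|e-t|=||e|-t|$. Let $\mathcal Q$ be the set of balanced cliques of size $s$, and put
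$$B=\sum_{\mathrm{regular},\ t=1}(|e|-1),\hspace{1cm}P=m^{2-s}\sum_{Q\in\mathcal Q}|d(Q)|.$$
By Proposition \ref{P:count}, each regular pair of indices with $t=1$ occurs in $(K+O(\theta))m^{s-2}$ members of $\mathcal Q$, where $K>0$ depends only on $s$ and $r$. Each regular pair with $t=0$ occurs equally often with its two relative signs, up to $O(\theta)m^{s-2}$. Thus $m^{2-s}\sum_{\mathcal Q}d(Q)=KB+O(\theta)A$. By \eqref{E:fine} we have $|d(Q)|\leq-d(Q)+o(1)\sum_Q|e-t|$, and so
\begin{equation}\label{E:PB}
P\leq-KB+O(\theta)A.
\end{equation}

We claim that $A=O(P)$. To prove this, we place each regular pair in at least a constant times $m^{N-2}$ configurations on $N$ indices, and express its value of $e-t$ through the numbers $d(Q)$ of cliques on those indices. Each $Q$ occurs in $O(m^{N-s})$ configurations, so the claim follows by summing over all of them. The required configurations are supplied by Proposition \ref{P:count}.

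In case E we use cliques $R$ of size $s+2$, and extend the notation $d$ to all subsets. By averaging, the value of $d$ on a subset of size $s+1$ or $s+2$ is a fixed linear combination of its values on subsets of size $s$. For $y,y'\in R$,
$$e(y,y')-1=d(R)-d(R\setminus\{y\})-d(R\setminus\{y'\})+d(R\setminus\{y,y'\}),$$
which proves the claim in this case.

In case H, first let $y_1,y_2$ be a regular pair in one class. Add two vectors $y_3,y_4$ from that class. For each pair of signs $\vp,\vp'$, add a new set $R=R_{\vp,\vp'}$ of $l-2$ vectors from that class and $k$ from the other, so that $\{y_1,y_2,\vp y_3,\vp'y_4\}\cup R$ is a clique. Then
\begin{align*}
&d(y_1,y_2,R)-d(y_1,\vp'y_4,R)-d(\vp y_3,y_2,R)+d(\vp y_3,\vp'y_4,R)\\
&\hspace{2cm}=e(y_1,y_2)-\vp'e(y_1,y_4)-\vp e(y_3,y_2)+\vp\vp'e(y_3,y_4).
\end{align*}
The sum over $\vp,\vp'$ is $4e(y_1,y_2)$. Hence the pairs with $t=0$ contribute $O(P)$ to $A$.

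For a pair with $t=1$, we use cliques with $k+1$ vectors from $V_1$ and $l+1$ from $V_2$. The values of $e-1$ between the classes form a $(k+1)\times(l+1)$ matrix. Its entries are fixed linear combinations of the sums of its $k\times l$ submatrices, because $\one\one^T-I$ is invertible in each dimension at least two. Each such sum is some $d(Q)$ minus terms with $t=0$, and each pair with $t=0$ lies in $O(m^s)$ of these cliques. By the previous paragraph, the pairs with $t=1$ also contribute $O(P)$. This proves the claim.

For small $\theta$, the claim and \eqref{E:PB} give $B\leq-cA$ with $c>0$ independent of $\theta$. Finally,
$$\sum_{\mathrm{regular}}(e_{ij}^2-t_{ij})=2B+\sum_{\mathrm{regular}}(|e|-t)^2\leq-2cA+O(\theta)A\leq-cA.$$
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:ETF} and \ref{T:Had}]
Fix $\theta$ as in Proposition \ref{P:reg}. Let $b=o(m)$ be the number of bad indices, and let $b'$ be the number of uncorrelated pairs of good indices which are not regular. Each of these pairs has $e_{ij}^2-t_{ij}\leq-\theta$.

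The sum of $t$ over ordered pairs of good indices is $(m-b)(m-b-1)$ in case E, and at most $(m-b)^2/2$ in case H. In both cases it is at most $\Sigma-2bm/r+2b^2$. By Proposition \ref{P:bad}, the ordered pairs containing a bad index contribute at most $2b(1/r-\eta)m$ to $\sum e_{ij}^2$. Combining this with \eqref{E:slack} and Propositions \ref{P:corr} and \ref{P:reg}, we obtain
$$0\leq\Delta\leq o(1)\Delta-2cA-2\theta b'-2b(\eta m-b).$$
For large $n$ this forces $\Delta=A=b=b'=0$. By Proposition \ref{P:corr} there are no correlated pairs. Thus every pair is regular and $|e_{ij}|=t_{ij}$ for all $i,j$.

In case E, this says that $X$ is an equiangular tight frame. In case H, both classes are orthonormal sets. As they contain $2n$ vectors in total, they are mutually unbiased bases. In either case, Proposition \ref{P:count} provides a balanced clique $Q$. Its Gram matrix is $I+\alpha t|_Q$, so $X$ attains the stated bound. Hence $X$ is not a counterexample, and both theorems follow.
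\end{proof}

\begin{thebibliography}{AFGJR25}

\bibitem[AFRT25]{AFRT25} P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, \emph{On sharp stable recovery from clipped and folded measurements}, arXiv:2506.20054.

\bibitem[ADW23]{ADW23} R. Abraham, J.-F. Delmas, and J. Weibel, \emph{Probability-graphons: limits of large dense weighted graphs}, arXiv:2312.15935.

\bibitem[AS04]{AS04} A. A. Ageev and M. I. Sviridenko, \emph{Pipage rounding: a new method of constructing algorithms with proven performance guarantee}, J. Comb. Optim. 8 (2004).

\bibitem[AFGJR25]{AFGJR25} W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, and N. L. Randrianarivony, \emph{Declipping and the recovery of vectors from saturated measurements}, J. Fourier Anal. Appl. 31 (2025), Paper No. 62. Numbering refers to arXiv:2402.03237.

\bibitem[ABP19]{ABP19} N. Alon, B. Bukh, and Y. Polyanskiy, \emph{List-decodable zero-rate codes}, IEEE Trans. Inform. Theory 65 (2019).

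\bibitem[AG21]{AG21} G. Ambrus and B. Gonz\'alez Merino, \emph{Large signed subset sums}, Mathematika 67 (2021).

\bibitem[BFMW13]{BFMW13} A. S. Bandeira, M. Fickus, D. G. Mixon, and P. Wong, \emph{The road to deterministic matrices with the restricted isometry property}, J. Fourier Anal. Appl. 19 (2013).

\bibitem[BF63]{BF63} N. M. Blachman and L. Few, \emph{Multiple packing of spherical caps}, Mathematika 10 (1963).

\bibitem[BP05]{BP05} B. G. Bodmann and V. I. Paulsen, \emph{Frames, graphs and erasures}, Linear Algebra Appl. 404 (2005).

\bibitem[CS73]{CS73} P. J. Cameron and J. J. Seidel, \emph{Quadratic forms over $GF(2)$}, Indag. Math. 35 (1973).

\bibitem[FMT12]{FMT12} M. Fickus, D. G. Mixon, and J. C. Tremain, \emph{Steiner equiangular tight frames}, Linear Algebra Appl. 436 (2012).

\bibitem[FH25]{FH25} D. Freeman and D. Haider, \emph{Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval}, arXiv:2502.09898.

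\bibitem[HP04]{HP04} R. B. Holmes and V. I. Paulsen, \emph{Optimal frames for erasures}, Linear Algebra Appl. 377 (2004).

\bibitem[L12]{L12} L. Lov\'asz, \emph{Large networks and graph limits}, Amer. Math. Soc. Colloq. Publ. 60, 2012.

\bibitem[LS10]{LS10} L. Lov\'asz and B. Szegedy, \emph{Limits of compact decorated graphs}, arXiv:1010.5155.

\bibitem[MS65]{MS65} T. S. Motzkin and E. G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. 17 (1965).

\bibitem[S68]{S68} M. Simonovits, \emph{A method for solving extremal problems in graph theory, stability problems}, Theory of Graphs (Tihany, 1966), Academic Press, 1968.

\bibitem[SH03]{SH03} T. Strohmer and R. W. Heath, Jr., \emph{Grassmannian frames with applications to coding and communication}, Appl. Comput. Harmon. Anal. 14 (2003).

\bibitem[W74]{W74} L. R. Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory 20 (1974).

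\bibitem[W75]{W75} R. M. Wilson, \emph{An existence theory for pairwise balanced designs, III}, J. Combin. Theory Ser. A 18 (1975).

\end{thebibliography}

\end{document}
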